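\documentclass[twocolumn,10pt]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Water-Filling Proof for the Ordered\\
Base Station Location Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the game of M\'eriaux, Lasaulce and Kieffer in which
$K$ identical base stations choose distinct locations, in a fixed order,
on a uniformly populated segment of length $L$. Mobiles connect to the
nearest station, and each station maximizes the power received from its
cell. Their main theorem states that there is exactly one pure Nash
equilibrium. We give a short proof by water-filling: the equilibria
correspond to the roots of one strictly monotone scalar equation. The
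equation also shows that the original statement lacks a hypothesis. For
$K\ge2$, height $\varepsilon>0$ and path-loss exponent $\alpha\ge2$, it
holds when $L>2\varepsilon\sqrt{2^{2/\alpha}-1}$, and there is no pure
equilibrium otherwise.
\end{abstract}

\section{Introduction}

When mobile terminals (MTs) attach to the nearest base station (BS), an
operator can capture traffic by moving its BS towards a competitor. The
price is a weaker signal from the MTs left behind. One would like to know
whether this trade-off singles out one stable deployment, that is, one
Nash equilibrium (NE).

Competition on a segment goes back to Hotelling~\cite{Hotelling}.
Smithies~\cite{Smithies} observed that a demand which falls with distance
can keep the competitors apart. In the wireless setting, Altman
\emph{et al.}~\cite{Altman} treat two BSs. M\'eriaux, Lasaulce and
Kieffer~\cite[Theorems 1 and 2]{MLK} state existence and uniqueness of
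the NE for $K$ ordered BSs, and derive both from Rosen's theorems on
concave games~\cite{Rosen}. The simplest earlier argument known to us is
due to Cohen and Peleg~\cite[Sec.~3]{CP}. It is written for a Hotelling
game with random tolerance intervals, but carries over to BSs. It finds
the best responses, reduces a NE to a symmetric, equally spaced profile,
and then studies the two equations defining that profile. The
\emph{contributions} of the present paper are the following:

\begin{itemize}
\item The theorem of~\cite{MLK} receives a proof of two short paragraphs
(Sec.~\ref{sec:exi} and Appendix~\ref{proof:level}). The unknown is the
common marginal value of the gaps into which the BSs cut the segment.
Existence, uniqueness and non-existence are then read from the same
equation.

\item As printed in~\cite{MLK}, the theorem is false when $K\ge2$ and the
segment is short compared with the BS height. We prove it for all the
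parameters for which it is true, and show that closing the action set
does not restore it in general (Sec.~\ref{sec:mult}).

\item The NE of the ordered game, when it exists, is given in closed form
for every $K$ (Sec.~\ref{sec:det}).
\end{itemize}

Several ingredients are borrowed. The first-order conditions are those
of~\cite[Appendix A.3]{MLK}, where they serve to describe the NE. The
threshold on the length appears for two BSs in~\cite[Appendix F]{Altman},
and in abstract form for any number of players in~\cite[Lemma 3.5]{CP}.
Solving for a common marginal value is the classical water-filling method
for parallel channels~\cite[Sec.~9.4]{CT}. No result from these works is
used in the proofs.

Section~\ref{sec:model} recalls the game and Section~\ref{sec:Nash}
solves it. Section~\ref{sec:comp} compares the proof with the earlier
ones, and Section~\ref{sec:concl} closes the paper.

\section{Model}
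\label{sec:model}

The model is that of~\cite{MLK}. MTs have unit density on $[0,L]$, with
$L>0$, and transmit with unit power. There are $K\ge1$ BSs of height
$\varepsilon>0$, on separate frequency bands. The channel gain at
horizontal distance $t$ is
\begin{equation}
h(t)=(t^2+\varepsilon^2)^{-\alpha/2},\qquad \alpha\ge2.
\end{equation}
It is a continuous, strictly decreasing bijection from $[0,\infty)$ onto
$(0,h(0)]$. We write $h^{-1}$ for its inverse and set
$H(t)=\int_0^t h(s)\,\mathrm{d}s$.

\subsection{Base station utility}

Let $\underline{x}=(x_1,\ldots,x_K)$ be the locations, and let $S_k$ be
the set of points of $[0,L]$ whose nearest BS is the $k$-th. The utility
of this BS is the power it collects,
\begin{equation}
\widehat{U}_k(\underline{x})=\int_{S_k}h(|z-x_k|)\,\mathrm{d}z .
\label{eq:util}
\end{equation}
The low-SINR approximation of the throughput in~\cite{MLK} is an
increasing function of this quantity.

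\subsection{Definition of the game}

Set $x_0=0$ and $x_{K+1}=L$.

\begin{definition}
\label{def:game}
The game $\mathcal{G}$ has players $1,\ldots,K$, utilities
\eqref{eq:util}, and set of profiles
\[
\mathcal{A}=\{\underline{x}\mid 0<x_1<\cdots<x_K<L\}.
\]
A profile is a (pure) NE if, for each $k$, the location $x_k$ maximizes
$\widehat{U}_k$ over $(x_{k-1},x_{k+1})$, the other locations being
fixed.
\end{definition}

A profile amounts to a list of positive \emph{gaps}
$g_j=x_{j+1}-x_j$, $0\le j\le K$, with sum $L$. Let $n_j$ be the number
of BSs bordering gap $j$: it is $1$ for the outer gaps $j=0,K$, and $2$
for the inner gaps. These BSs share the gap equally, so
\begin{equation}
\widehat{U}_k(\underline{x})
=H\Bigl(\frac{g_{k-1}}{n_{k-1}}\Bigr)+H\Bigl(\frac{g_k}{n_k}\Bigr).
\label{eq:gaps}
\end{equation}

\section{Nash equilibrium analysis}
\label{sec:Nash}

Section~\ref{sec:exi} establishes the main theorem. The two subsections
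after it are complements on which it does not depend.

\subsection{Existence and uniqueness}
\label{sec:exi}

Define the \emph{level} of gap $j$ as its marginal value to a bordering
BS,
\begin{equation}
w_j=\frac1{n_j}\,h\Bigl(\frac{g_j}{n_j}\Bigr).
\end{equation}

\begin{lemma}
\label{lemma:level}
A profile of $\mathcal{G}$ is a NE if and only if
$w_0=w_1=\cdots=w_K$.
\end{lemma}

This takes one differentiation, which is done in
Appendix~\ref{proof:level}. Now let $L_0$ be the width of the zone in
which the gain of a BS is at least half of its peak value,
\begin{equation}
L_0=2h^{-1}\bigl(h(0)/2\bigr)=2\varepsilon\sqrt{2^{2/\alpha}-1}.
\end{equation}

\begin{theorem}
\label{th:main}
If $K=1$ or $L>L_0$, the game $\mathcal{G}$ has exactly one NE.
Otherwise it has none.
\end{theorem}

\begin{proof}
For $K=1$, Lemma~\ref{lemma:level} reads $x_1=L/2$. Let $K\ge2$. Gap $j$
has level $\lambda$ if and only if $g_j=n_jh^{-1}(n_j\lambda)$, and these
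lengths are all defined and positive exactly when $0<\lambda<h(0)/2$.
They form a profile when their sum is $L$. By Lemma~\ref{lemma:level},
the NE are therefore in bijection with the roots
$\lambda\in(0,h(0)/2)$ of
\begin{equation}
2h^{-1}(\lambda)+2(K-1)\,h^{-1}(2\lambda)=L .
\label{eq:water}
\end{equation}
On this open interval, the left-hand side decreases continuously and
strictly from $+\infty$ to $L_0$. There is thus one root if $L>L_0$, and
none otherwise.
\end{proof}

The condition $L>L_0$ is absent from Theorems 1 and 2 of~\cite{MLK},
whose existence argument treats the open set $\mathcal{A}$ as compact.
For a direct counterexample, take $K=\alpha=2$ and $L=\varepsilon=1$.
Every profile has $w_0>1/2>w_1$, so BS~$1$ always gains by moving closer
to BS~$2$. On the other hand, $L_0\le2\varepsilon$, so the condition
holds in the regime $\varepsilon\ll L$ which motivates~\cite{MLK}.

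\subsection{Multiplicity of NE}
\label{sec:mult}

One may try to avoid the condition on $L$ by replacing $\mathcal{A}$
with its closure. This recovers existence, but uniqueness then fails for
$L<L_0$.

\begin{proposition}
\label{prop:closed}
Let $K\ge2$, allow $0\le x_1\le\cdots\le x_K\le L$, and extend the
utilities by \eqref{eq:gaps}. If $L>L_0$, the only NE is that of
Theorem~\ref{th:main}. If $L\le L_0$, the NE are the profiles
$(y,\ldots,y)$ with $y\in[0,L]$ and $\max(y,L-y)\le L_0/2$.
\end{proposition}

It is also remarked in~\cite[Sec.~3.2]{MLK} that there are $K!$
equilibria once the order is dropped. This needs a condition as well,
because a BS may then jump over its neighbors. General conditions for
stability against jumps are given in~\cite[Lemma 3.9]{CP}. The following
explicit ones cover the case of low BSs.

\begin{proposition}
\label{prop:jump}
Let $K\ge2$ and $L>L_0$, and let each BS choose any unoccupied point of
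$(0,L)$. If $K=2$ or $L\ge\sqrt2\,(K+1)\varepsilon$, the NE are the $K!$
permutations of the NE of $\mathcal{G}$. If $K\ge3$ and $L$ is close
enough to $L_0$, there is no NE.
\end{proposition}

These propositions are proved in Appendices~\ref{proof:closed}
and~\ref{proof:jump}.

\subsection{Determination of the NE}
\label{sec:det}

Let $K\ge2$ and $L>L_0$, and put $c=2^{2/\alpha}$ and $m=K-1$. At the NE
of $\mathcal{G}$, the outer gaps equal $a=h^{-1}(\lambda)$ and the inner
gaps equal $g=2h^{-1}(2\lambda)$. The relation $2h(a)=h(g/2)$ and the
total length give
\begin{equation}
4a^2=cg^2+L_0^2,\qquad 2a+mg=L.
\label{eq:ag}
\end{equation}
It follows (Appendix~\ref{proof:formula}) that
\begin{equation}
\left\{
\begin{aligned}
x_k^{\mathrm{ne}}&=\frac L2+\Bigl(k-\frac{K+1}2\Bigr)g,\\
g&=\frac{L^2-L_0^2}{mL+\sqrt{cL^2+(m^2-c)L_0^2}}.
\end{aligned}
\right.
\label{eq:formula}
\end{equation}
For $K=\alpha=2$ one finds
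$x_2^{\mathrm{ne}}=\frac12\sqrt{2L^2-4\varepsilon^2}$, in agreement
with~\cite[Eq.~(13)]{MLK}.

\section{Comparing proofs}
\label{sec:comp}

\subsection{Concave games}

In~\cite{MLK}, second derivatives are computed for the first, middle and
last BSs. Existence is then drawn from Rosen's theorem, which rests on
Kakutani's fixed-point theorem. Uniqueness requires a verification of
diagonal strict concavity and a second theorem of Rosen. The first-order
conditions are solved afterwards. Here these conditions are the whole
proof, and all the preceding steps disappear.

\subsection{Canonical profiles}

The argument of~\cite{CP} is elementary and starts from the same
first-order conditions as ours. Up to scaling, its functions
$\mathcal{H}(t)$ and $\mathcal{M}(t)$ correspond to $H(t)$ and $H(t/2)$.
That paper also handles jumps and co-located players, which
$\mathcal{G}$ excludes. Leaving those parts aside, three stages remain.

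\begin{itemize}
\item The best responses are found, with one case for an inner player
and two for an outer player (their Lemma 3.3).
\item These are combined to show that a NE has equal inner gaps and
equal outer gaps, whose lengths solve a pair of equations (in the proofs
of their Theorems 3.6 and 3.8).
\item Non-existence, existence and uniqueness of a solution of this pair
are shown by three separate arguments (their Lemma 3.5).
\end{itemize}

Lemma~\ref{lemma:level} replaces the first stage with one formula valid
for all the players, and never has to decide whether a best response
exists. The second stage is not needed: once $\lambda$ is given, each gap
is determined independently of the others. The third becomes the
observation that the left-hand side of \eqref{eq:water} is a bijection
onto $(L_0,\infty)$. Finally, both earlier arguments work with twice
differentiable utilities, whereas $h$ is never differentiated here.

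\section{Conclusion and perspectives}
\label{sec:concl}

In the ordered game, competing BSs divide the segment into gaps of equal
marginal value, much as water-filling divides power among channels. This
yields the theorem of~\cite{MLK} together with its exact range of
validity. The proof of Theorem~\ref{th:main} applies unchanged to any
continuous gain on $[0,\infty)$ that decreases strictly to $0$, with
$L_0=2h^{-1}(h(0)/2)$. It does rely on the value of a gap depending only
on its length. Non-uniform densities and planar regions lack this
structure and would call for a further idea.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lemma:level}}
\label{proof:level}

Increasing $x_k$ lengthens $g_{k-1}$ and shortens $g_k$ by the same
amount. Hence, by \eqref{eq:gaps},
\begin{equation}
\frac{\partial\widehat{U}_k}{\partial x_k}=w_{k-1}-w_k,
\label{eq:deriv}
\end{equation}
and this derivative decreases in $x_k$ because $h$ is decreasing. On an
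open interval, a function with a decreasing derivative is maximal exactly
where the derivative vanishes. So $x_k$ is optimal if and only if
$w_{k-1}=w_k$. \qed

\subsection{Proof of Proposition~\ref{prop:closed}}
\label{proof:closed}

BS $k$ can move left when $g_{k-1}>0$ and right when $g_k>0$. Since
\eqref{eq:deriv} is still valid and decreasing, a profile is a NE if and
only if every positive gap has a level at least that of each adjacent
gap. If all the gaps are positive, this is the condition of
Lemma~\ref{lemma:level}, and Theorem~\ref{th:main} applies.

A zero gap has level at least $h(0)/2$, while a positive inner gap has a
smaller level. They cannot be adjacent at a NE. So if one gap is zero,
all the inner gaps are zero, and the profile is $(y,\ldots,y)$. For such
a profile, the NE condition says that $h(y)$ and $h(L-y)$ are at least
$h(0)/2$. This means $\max(y,L-y)\le L_0/2$, which forces $L\le L_0$.
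\qed

\subsection{Proof of Proposition~\ref{prop:jump}}
\label{proof:jump}

After sorting, any NE is a NE of $\mathcal{G}$. It therefore suffices to
test the profile described by \eqref{eq:ag} against the move of a BS into
a gap that it does not border.

Since $a>g/2$, every BS earns at least $2H(g/2)$, and a jump into an
inner gap earns less. A jump into an outer gap, at distance $y\in(0,a)$
from the end of the segment, earns
\[
V(y)=H(y)+H\bigl((a-y)/2\bigr).
\]
BS $1$ or BS $K$ would earn more, namely $H(y)+H((a+g-y)/2)$, at distance
$y$ from its own end. That move is allowed in $\mathcal{G}$, so neither
gains by jumping. This settles $K=2$.

Let $L\ge\sqrt2\,(K+1)\varepsilon$. As $c\le2$, \eqref{eq:ag} gives
$a^2\le g^2/2+\varepsilon^2$. If $a>g$, then $a<\sqrt2\,\varepsilon$ and
$L<(K+1)a<\sqrt2\,(K+1)\varepsilon$, a contradiction. So $a\le g$, and
the concavity of $H$ gives
\[
V(y)\le2H\bigl((a+y)/4\bigr)<2H(g/2).
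\]
No jump is profitable.

Finally, let $K\ge3$. By \eqref{eq:ag}, $a>L_0/2$ and $g<L-L_0$. As $L$
decreases to $L_0$, the utility $2H(g/2)$ of BS~$2$ tends to $0$, whereas
$V(a/2)>H(L_0/4)>0$. For $L$ close enough to $L_0$, BS~$2$ thus gains by
jumping. \qed

\subsection{Derivation of (\ref{eq:formula})}
\label{proof:formula}

The first line follows from $x_k=a+(k-1)g$ and $2a=L-mg$. Eliminating $a$
from \eqref{eq:ag} gives
\[
2mLg-(m^2-c)g^2=L^2-L_0^2 .
\]
Put $R=mL-(m^2-c)g$, which equals $2ma+cg$ and is therefore positive.
Then $g\,(mL+R)=L^2-L_0^2$, and
\begin{align*}
R^2&=m^2L^2-(m^2-c)(L^2-L_0^2)\\
   &=cL^2+(m^2-c)L_0^2 .
\end{align*}
This is the second line of \eqref{eq:formula}.

\end{document}
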